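\documentclass[amsmath,amsfonts,amssymb,prl,aps,twocolumn]{revtex4}

\newcommand{\trace}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\renewcommand{\section}[1]{{\em #1}---}

\begin{document}
\title{Maximum Likelihood, Equal Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Smolin, Gambetta and Smith that their algorithm finds the density matrix nearest to a Hermitian matrix in the 2-norm. This is the maximum likelihood state when a complete orthonormal operator basis is measured with independent Gaussian noise of equal variance. The algorithm cancels negative eigenvalues one at a time and charges the cost equally to those that remain, so the eigenvalues left at the end have lost the most. That observation and one expanded square prove both optimality and uniqueness. The proof needs no Lagrange multipliers, no reduction to diagonal matrices, and no calculation locating the last nonzero eigenvalue.
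\end{abstract}
\maketitle

{\em Bear ye one another's burdens}---Galatians 6:2\\

Noisy data, taken literally, can describe something impossible. In quantum state tomography the matrix that reproduces the measured averages often has negative eigenvalues. A standard remedy is to report the physical state under which the data are most probable \cite{hradil}.

Smolin, Gambetta and Smith \cite{SGS} showed that this state is cheap to compute when a complete orthonormal operator basis is measured with independent Gaussian noise of equal variance. In dimension $d$, their algorithm spends $O(d^4)$ operations on a change of basis, or $O(d^3)$ for Pauli strings, and then $O(d^3)$ on finding the nearest state. These bounds count a diagonalization as $O(d^3)$. The core is an $O(d)$ loop that takes a sorted list of eigenvalues to the nearest probability distribution.

The usual proofs first work out what the optimum looks like and then match the algorithm to it. In \cite{SGS} this takes a reduction to diagonal matrices, a Lagrange multiplier calculation, and two comparisons between possible supports. The diagonal problem is older \cite{HWC,michelot} and has been solved in several ways, for instance through Moreau's identity \cite{chenye}. The simplest complete treatment we know is that of Wang and Carreira-Perpi\~n\'an \cite{WC}, who apply the Karush--Kuhn--Tucker theorem and then locate the last nonzero entry by a calculation in three cases. Accounts of the matrix problem add the diagonal reduction to such an argument \cite{XK,HSZ}. We show that optimality can be read directly from the loop, by asking which eigenvalues it lowers the most.

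We begin by recalling why the likelihood is a function of a distance. We then give a one-line test for the nearest state and observe that the output of the algorithm passes it. Last, we count operations and compare the proof with earlier ones.

\section{From likelihood to distance}
Let $\sigma_1,\dots,\sigma_{d^2}$ be Hermitian $d\times d$ matrices with $\trace(\sigma_i\sigma_j)=d\delta_{ij}$. The expectation of each $\sigma_i$ is measured $n$ times, with independent centered Gaussian errors of variance $v>0$. Write $m_{ij}$ for the results and $m_i=\sum_j m_{ij}/n$ for their averages, and put
\begin{equation}
\mu=\frac1d\sum_i m_i\sigma_i\ ,
\label{mu}
\end{equation}
so that $\trace(\sigma_i\mu)=m_i$. A {\em state} is a positive semidefinite matrix of trace one, and $\|X\|_2^2=\trace X^2$ for Hermitian $X$. The likelihood ${\cal L}$ of a state $\tau$ satisfies
\begin{eqnarray}
-\ln{\cal L}(\tau)
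&=&C+\frac1{2v}\sum_{ij}[m_{ij}-\trace(\sigma_i\tau)]^2\nonumber\\
&=&C'+\frac n{2v}\sum_i\big(\trace[\sigma_i(\mu-\tau)]\big)^2\nonumber\\
&=&C'+\frac{nd}{2v}\,\|\mu-\tau\|_2^2\ ,
\label{like}
\end{eqnarray}
where $C$ and $C'$ do not depend on $\tau$. The second line uses $\sum_j(m_{ij}-m_i)=0$, and the third is Parseval's identity for the orthonormal basis $\sigma_i/\sqrt d$. As in \cite{SGS}, we are left with the following.

\noindent{\bf Subproblem}: Given a Hermitian matrix $\mu$, minimize $\|\mu-\tau\|_2$ over all states $\tau$.

If the identity is one of the $\sigma_i$, it need not be measured, and setting its $m_i$ to $1$ gives $\trace\mu=1$. Reference \cite{SGS} works with this normalization. We allow any trace.

\section{Simple test for the minimum}
The test is the elementary half of the classical obtuse-angle criterion for nearest points.

\noindent{\bf Lemma}: Let $\rho$ be a state and $D=\mu-\rho$. If $\trace(D\rho)$ is the largest eigenvalue of $D$, then $\rho$ is the unique solution of the Subproblem.

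\noindent{\em Proof:} For any state $\tau$ we have $\mu-\tau=D+(\rho-\tau)$, so
\begin{eqnarray}
\|\mu-\tau\|_2^2&=&\|\mu-\rho\|_2^2+\|\rho-\tau\|_2^2\nonumber\\
&&{}+2\,[\trace(D\rho)-\trace(D\tau)]\ .
\label{square}
\end{eqnarray}
The bracket is nonnegative, since no expectation value of $D$ exceeds its largest eigenvalue. The term before it is positive unless $\tau=\rho$. $\Box$

\section{Why the fast algorithm works}
Here is the algorithm of \cite{SGS}. The starting value of $a$ is zero in their case.

\begin{enumerate}
\item Diagonalize $\mu=\sum_j\mu_j\ket{\mu_j}\!\bra{\mu_j}$, with orthonormal $\ket{\mu_j}$ and $\mu_1\ge\dots\ge\mu_d$.
\item Start with $i=d$ and $a=1-\sum_j\mu_j$.
\item While $\mu_i+a/i<0$, put $\lambda_i=0$ and replace $(a,i)$ by $(a+\mu_i,\,i-1)$.
\item For $j\le i$, put $\lambda_j=\mu_j+a/i$.
\item Return $\rho=\sum_j\lambda_j\ket{\mu_j}\!\bra{\mu_j}$.
\end{enumerate}

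\noindent{\bf Theorem}: For every Hermitian $\mu$, the algorithm returns the unique state nearest to $\mu$ in the 2-norm.

\noindent{\em Proof:} Think of each index $j$ as an account. It is {\em open}, with balance $\mu_j+a/i$, while $j\le i$. Afterwards it is {\em closed}, with balance $0$. Its {\em loss} is $\mu_j$ minus its balance, so all open accounts have the same loss.

The total balance $\mu_1+\dots+\mu_i+a$ starts at $1$, and step 3 preserves it. A sole open account therefore has balance $1$, so the loop stops with $i\ge1$. At that point the smallest open balance is nonnegative. The final balances are the $\lambda_j$, so $\rho$ is a state.

Closing an account raises its balance to zero, so its loss falls. Because the total is fixed, the common loss of the accounts still open rises. Losses of accounts closed earlier do not change. By induction, {\em the open accounts always have the largest loss}.

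The final losses $\mu_j-\lambda_j$ are the eigenvalues of $D=\mu-\rho$. The average $\trace(D\rho)=\sum_j\lambda_j(\mu_j-\lambda_j)$ gives weight only to open accounts, so it equals the largest of them. The Lemma applies. $\Box$

By (\ref{like}), $\rho$ is thus the unique maximum likelihood state in the Gaussian model above. Taking $\mu$ diagonal, we also see that steps 2--4 send any sorted list of real numbers to the probability distribution nearest to it in Euclidean distance. Table~\ref{example} follows the accounts through an example.

\begin{table}
\begin{ruledtabular}
\begin{tabular}{lrrrrr}
Account & 1 & 2 & 3 & 4 & 5\\
\hline
Initial balance $\mu_j$ & 48 & 40 & 28 & 8 & $-44$\\
After closing 5 & 37 & 29 & 17 & $-3$ & 0\\
After closing 4 & 36 & 28 & 16 & 0 & 0\\
\hline
Loss $\mu_j-\lambda_j$ & 12 & 12 & 12 & 8 & $-44$
\end{tabular}
\end{ruledtabular}
\caption{The example of \cite{SGS}, in units of $1/80$. Accounts 1--3 help pay both debts and share the largest loss. They carry all the weight of $\rho$, which is what the Lemma asks for.}
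\label{example}
\end{table}

\section{Cost of the algorithm}
We count arithmetic operations and comparisons, starting from the averages $m_i$. Like \cite{SGS}, we ignore rounding and charge the customary $O(d^3)$ for diagonalizing a Hermitian matrix \cite{GVL}.

The sum (\ref{mu}) has $d^2$ terms with $d^2$ entries each, and so costs $O(d^4)$. A Pauli string has just $d$ nonzero entries, which can be listed in $O(2+4+\dots+d)=O(d)$ operations by adjoining one tensor factor at a time. For the Pauli basis the sum therefore costs $O(d^3)$. Steps 1 and 5 cost $O(d^3)$, sorting included. Steps 2--4 cost $O(d)$, since fewer than $d$ accounts are closed and each closing takes constant time. This establishes all the bounds of \cite{SGS}.

If an unsorted list is given on its own, a known use of medians \cite{median} keeps the time linear. Multiplied by $i$, the quantity tested in step 3 is $1-\sum_{j\le i}(\mu_j-\mu_i)$. This is nonincreasing in $i$, so the stopping index can be found by bisection. Each probe splits the undecided entries at their median, breaking ties by position, and adds the sum of the upper part to the stored sum of the entries known to stay open. The test then decides about half of these entries. A median can be found in linear time \cite{select}, so the total cost is $O(d+d/2+\cdots)=O(d)$.

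\section{Discussion}
Three steps of the earlier proofs have disappeared. There is no diagonal reduction, because the competitor $\tau$ in (\ref{square}) is arbitrary and need not commute with $\mu$. There is no appeal to multipliers or to the existence of a minimizer, because we never derive properties of an unknown optimum. And the support comparisons of \cite{SGS} and the case analysis of \cite{WC} are gone, because the loop maintains the needed inequality from the start, wherever it may stop.

The first two savings can also be had from known pieces. Expanding a square shows that the positive part $X_+$ is the positive semidefinite matrix nearest to a Hermitian $X$ \cite{process}. A shift by a multiple of the identity then shows that $(\mu-cI)_+$ solves the Subproblem if it has trace one, which is the closed form stated in \cite{GKKT}. That route must still identify the output of the loop with this matrix, by comparing the discarded eigenvalues with the final threshold. Our proof bypasses both the positive-part result and that calculation. It needs only the fact that when one balance goes up and the total is fixed, the others go down.

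Sorting served only to let step 3 recognize that no negative balance remains. We may therefore close negative accounts in any order, or several at once, sharing their debt equally among the accounts still open, until no balance is negative. The same proof shows that every such procedure reaches the same state. Closing all negative accounts in each round is Michelot's algorithm \cite{michelot}.

\section{Acknowledgments}
The theorem, the reduction (\ref{like}) and the operation counts for tomography are due to \cite{SGS}, and the criterion in the Lemma is classical. The rise of the common loss is familiar from analyses of Michelot's algorithm, such as Condat's \cite{condat}, where it appears as an improving lower bound on an optimal threshold that is characterized separately. The language of accounts comes from the constrained equal losses rule for bankruptcy problems, which goes back to Maimonides \cite{AM}. Our contribution is the proof, in which the comparison of losses by itself certifies optimality among all density matrices.

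\end{document}
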